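# Stopping a Prescribed Formation Near the Maximum of a Strongly Concave Field: Time-Invariant Lipschitz Feedback Needs Three Robots in the Plane and Five in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many robots are needed to acquire a prescribed formation and come to a complete stop near the maximizer of an unknown field on $\mathbb R^n$. The field is strongly concave with bounded Hessian, and its curvature bounds are unknown. The controller may be any finite-dimensional, time-invariant, locally Lipschitz feedback of the positions and field readings. The closed loop must converge from every initial state, have a bounded internal state at rest, and be Lyapunov stable on quadratic fields. Although $n+1$ robots suffice to estimate a gradient, the minimal number is proven to be $n+1$ only for $n\le2$, and $n+2$ for every $n\ge3$. The lower bound comes from the Hopf map $S^3\to S^2$. In the plane, the three-robot scheme of Skobeleva, Fidan, Ugrinovskii and Petersen is shown to stop on all such fields if and only if its triangle has no obtuse angle.

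## I. Introduction

Locating a signal source with mobile sensors amounts to maximizing a function that is known only through its values at the sensors. A natural requirement is that the search should end, with the vehicles standing still near the source.

Classical extremum seeking [2], [3] obtains gradient information from a periodic dither, so the vehicle keeps moving. The dither amplitude can be made to decay [4], but the scheme then still relies on a time-varying signal generator.

A team can replace the dither by simultaneous measurements. Least squares gradient estimates are used in [5], and circular and symmetric formations in [6], [7]. Skobeleva, Fidan, Ugrinovskii and Petersen [1] work with three robots in the plane, the fewest that give a static gradient estimate. Under a linear matrix inequality (LMI), they prove that the formation is acquired and that the lead robot approaches a disk around the maximizer.

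Later work relaxes these hypotheses. Michael et al. [8] treat time-varying Polyak–Łojasiewicz fields in any dimension. Acuaviva et al. [9] show that any nondegenerate deployment ascends wherever the gradient is large compared with the estimation error. These results bring the team into a neighbourhood of the source. They do not decide whether it stops there, where the error is as large as the gradient. The only lower bound on the team size that we know of is the rank condition $N\ge n+1$.

We consider the task of [1] in $\mathbb R^n$, for strongly concave fields with bounded Hessian and unknown curvature bounds, and we ask for a complete stop. Our results are as follows.

1. Three robots suffice in the plane. The scheme of [1] stops on every such field exactly when its triangle is not obtuse.
2. For $n\ge3$, no formation of $n+1$ robots suffices under any finite-dimensional, time-invariant, locally Lipschitz controller. This assumes the requirements of Problem 1 below: convergence from every initial state, prescribed final offsets, a bounded internal state at rest, and stability on quadratic fields. Under additional nondegeneracy assumptions, the failure occurs from almost every initial state.
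3. In every dimension, $n+2$ robots suffice with a memoryless law.

Several ingredients have earlier sources. The planar argument adapts the topological method of Hirsch and Pugh [10] (see also [11]) and the use of a simple zero eigenvalue as in Hale and Raugel [12]. The law for $n+2$ robots is a continuous-time form of direct search on a minimal positive basis [13]. Homotopy obstructions to stabilization appear in [14], [15], [16], and Coron [15] already uses stable homotopy groups for dynamic feedback. Those tests concern a single known plant, whereas here each field alone is easy and the obstruction lies in a family of fields. In this respect the result resembles the impossibility theorems for universal price mechanisms [17] and root-finding iterations [18].

Section II formulates the problem. Section III gives the control laws, their analysis and the lower bound. Section IV presents two fields on which the robots circle forever, and Section V concludes. The longer proofs are in the Appendix.

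## II. Problem Definition

Consider $N$ robots $A_0,\dots,A_{N-1}$ with kinematics
$$\dot x_i=v_i,\qquad x_i\in\mathbb R^n. \tag{1}$$
Robot $A_i$ reads $y_i=f(x_i)$. The desired formation is given by offsets $p_0=0,p_1,\dots,p_{N-1}$ from the lead robot. We write $x=x_0$, and stack the formation errors $\delta_i=x_i-x_0-p_i$, $i\geq1$, into a vector $\delta$.

**Assumption 1.** The field $f:\mathbb R^n\to\mathbb R$ is $C^2$, and $\mu I\preceq-\nabla^2f\preceq LI$ everywhere for some unknown constants $0<\mu\le L$.

Let $\mathcal F$ be the class of these fields, and let $x^*$ denote the maximizer. Positive signals such as Gaussians are covered by taking logarithms of the readings.

*Remark 1.* Every field that passes the LMI of [1] belongs to $\mathcal F$. In the notation of [1], evaluate the LMI at $\chi=(0,0,z)$ and $\phi_1=-k_0\nabla^2f(x^*)z$, with the other inputs zero. This gives $2G_H\|z\|<\|\nabla^2f(x^*)z\|$ for $z\ne0$, where $G_H$ bounds the oscillation of the Hessian. Such a field cannot be nonnegative everywhere, so we impose no sign condition.

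A *controller* may have an internal state $z\in\mathbb R^m$, with $m\ge0$ arbitrary. It computes all the $v_i$ and $\dot z$ from the positions, the readings and $z$. With $\chi=(x,\delta,z)\in\mathbb R^d$, $d=nN+m$, the closed loop is
$$\dot\chi=U(\chi,y),\qquad y_i=f(x_i), \tag{2}$$
where $U$ is locally Lipschitz and independent of $f$. The state $z$ may contain filters, consensus variables or vehicle velocities. The team may rotate and deform freely while it moves. We call the equilibria of (2) *rest states*.

**Problem 1.** Find a formation and a controller with the following properties.

- **(i)** For every $f\in\mathcal F$, every solution of (2) exists for all $t\ge0$ and converges.
- **(ii)** For some function $\rho$, every rest state satisfies $\delta=0$ and $\|x-x^*\|\le\rho(\mu,L)$.
- **(iii)** For some nondecreasing function $\zeta$, every rest state satisfies $\|z\|\le\zeta(\|x\|+\|y\|)$.
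- **(iv)** For every quadratic $f\in\mathcal F$, the set of rest states is Lyapunov stable.

The finite-valued functions $\rho$ and $\zeta$ are the same for all $f\in\mathcal F$ and are otherwise arbitrary. Condition (iii) is void for memoryless controllers. Condition (i) includes the convergence of $z$, so it excludes a dither generator that keeps running.

## III. Extremum Seeking and Formation Acquisition with a Complete Stop

### A. Control Algorithms

Both of our positive results use the memoryless structure of [1],
$$v_0=k_0g,\qquad v_i=-k_i\delta_i+k_0g\quad(i\ge1), \tag{3}$$
with arbitrary gains $k_i>0$.

For $N=n+1$, let $p_1,\dots,p_n$ be a basis, let $R$ have rows $p_i^T$, and take
$$g=R^{-1}\,[\,y_i-y_0\,]_{i=1}^n. \tag{4}$$
In [1], $R$ is replaced by the matrix $R(t)$ of the actual relative positions. The two laws agree in formation, and (4) is also defined at degenerate configurations.

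For $N=n+2$, let $p_1,\dots,p_{n+1}$ be the vertices of a regular simplex with centre $0$ and circumradius $h$, and take
$$g=\sum_{i=1}^{n+1}[\,y_i-y_0\,]_+\,p_i,\qquad [a]_+=\max(a,0). \tag{5}$$

In both cases $\delta_i(t)=\delta_i(0)e^{-k_it}$. Let $u(x)$ be the value of $g$ when $\delta=0$. Since $\nabla f$ grows at most linearly,
$$\dot x=k_0u(x)+e(t),\qquad \|e\|\le C\|\delta\|\,(1+\|x\|+\|\delta\|). \tag{6}$$
Along each solution, therefore, $\|e(t)\|\le Ce^{-kt}(1+\|x(t)\|)$ with $k=\min_{i\ge1}k_i$. Constants denoted by $C$ may change from line to line.

For (4), $u$ is the gradient estimate
$$G_f(x)=R^{-1}[f(x+p_i)-f(x)]_{i=1}^n=\sum_{i=0}^nf(x+p_i)\,a_i, \tag{7}$$
where $a_i$ is the gradient of the $i$th barycentric coordinate of the simplex $p_0\dots p_n$. The map $G_f$ is $C^1$ and globally Lipschitz. Taylor's formula gives
$$\|G_f-\nabla f\|\le bL,\qquad b=\tfrac12\|R^{-1}\|\Big(\sum_i\|p_i\|^4\Big)^{1/2}. \tag{8}$$

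### B. Convergence Analysis for Three Robots in the Plane

In general $G_f$ is not a gradient. We use contraction of area in place of a Lyapunov function.

**Lemma 1.** Let $F:\mathbb R^2\to\mathbb R^2$ be $C^1$ and globally Lipschitz, with $\operatorname{div}F\le-c<0$. Let $e$ be continuous and integrable, with $e(t)\to0$. Then every bounded solution of $\dot x=F(x)+e(t)$ converges to a zero of $F$.

The proof is in Appendix A.

**Theorem 1.** Let $n=2$. The law (3), (4) solves Problem 1 if and only if the triangle $p_0p_1p_2$ has no obtuse angle. In that case one may take $\rho=bL/\mu$, and the robots also converge under the law of [1] whenever $R(t)$ stays invertible.

*Proof.* Necessity is shown in Section IV-A. Suppose that no angle is obtuse. The vector $a_i$ is an inward normal to the side opposite $p_i$, so $c_{ij}=-a_i^Ta_j\ge0$ for $i\ne j$. The identities $\sum_ja_j=0$ and $\sum_jp_ja_j^T=I$ give $a_i=\sum_{j\ne i}c_{ij}(p_i-p_j)$. Hence
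$$\begin{aligned}\operatorname{div}G_f&=\sum_{i<j}c_{ij}\big(\nabla f(x+p_i)-\nabla f(x+p_j)\big)^T(p_i-p_j)\\&\le-\mu\sum_{i<j}c_{ij}\|p_i-p_j\|^2<0.\end{aligned}$$
By (8),
$$(x-x^*)^TG_f(x)\le-\mu\|x-x^*\|^2+bL\|x-x^*\|.$$
This proves (ii). Together with (6) and Gronwall's inequality, it also shows that $x(t)$ is bounded. Thus $e(t)$ decays exponentially, and Lemma 1 gives (i). The same argument applies to the law of [1], because $R(t)^{-1}-R^{-1}$ decays exponentially.

If $f$ is quadratic with Hessian $-A$, then $G_f$ is affine with derivative $-A$. The rest state is unique, and its Jacobian is block triangular with diagonal blocks $-k_0A$ and $-k_iI$. This proves (iv). ∎

For $n=1$ the same law solves Problem 1 with two robots, since then $G_f'\le-\mu$.

### C. Convergence Analysis for $n+2$ Robots

**Theorem 2.** For every $n$, the law (3), (5) solves Problem 1 with $\rho=nhL/(2\mu)$. Each robot travels a finite distance.

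*Proof.* Put $\Delta_i(x)=f(x+p_i)-f(x)$. Assumption 1 gives
$$\Delta_i+\tfrac12\mu h^2\le\nabla f(x)^Tp_i\le\Delta_i+\tfrac12Lh^2. \tag{9}$$
Therefore
$$\nabla f^Tu\ge\tfrac12\mu h^2\sum_i[\Delta_i]_+\ge\tfrac12\mu h\|u\|. \tag{10}$$
By (6), the gap $P=f(x^*)-f(x)\ge\frac\mu2\|x-x^*\|^2$ satisfies
$$\dot P\le-\tfrac12k_0\mu h\|u\|+Ce^{-kt}(1+P).$$
So $P$ and $x$ are bounded, and $\|u\|$ and $\|e\|$ are integrable. This proves (i) and the finiteness of the path lengths.

At rest, (10) forces $\Delta_i\le0$ for all $i$, and then $\nabla f^Tp_i\le Lh^2/2$ by (9). The simplex contains the ball of radius $h/n$ about $0$, so $\|\nabla f(x)\|\le nhL/2$. This gives (ii).

Finally, let $f$ be quadratic with Hessian $-A$, and let $\hat x$ be a rest position. Then
$$(x-\hat x)^TAu(x)=-\sum_i[\Delta_i(x)]_+\big(\Delta_i(x)-\Delta_i(\hat x)\big)\le0.$$
The $A$-norm of $x-\hat x$ therefore grows at rate at most $C\|e\|$. By (6) and Gronwall's inequality, every rest state is stable. The rest set is compact, so (iv) follows. ∎

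### D. Fields That Rotate the Gradient Estimate

Let $n\ge3$, and let $p_1,\dots,p_n$ be any basis. On a sharp ridge, the $n+1$ robots lie in different parallel slices, and the field can be modified on each slice separately without losing concavity. Since the ridge has at least two dimensions, this allows the estimate to be rotated through a full turn.

Choose orthonormal coordinates $x=(\sigma,\xi)\in\mathbb R\times\mathbb R^{n-1}$ in which $p_i=(\beta_i,q_i)$ with $\beta_0,\dots,\beta_n$ distinct. Put $\sigma_0=\frac14\min_{i\ne j}|\beta_i-\beta_j|$. Let $Q(\theta)$ rotate the first two coordinates of $\xi$ by the angle $\theta$. Fix a smooth function $\alpha$ that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $\alpha'<0$ on $(1,2)$.

**Lemma 2.** There are constants $D>0$ and $M\ge1$ and a smooth family of fields $f_\theta$, $\theta\in[0,2\pi]$, all depending only on the formation, with the following properties.

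- **(a)** $\frac12I\preceq-\nabla^2f_\theta\preceq\frac32MI$. The field $f_0$ is quadratic, with $G_{f_0}(\sigma,\xi)=-(M\sigma,\xi)$, and $f_\theta-f_0$ has compact support.
- **(b)** $f_\theta(p_i)=0$ for $0\le i\le n$, and $f_{2\pi}=f_0$ near each $p_i$.
- **(c)** For $|\sigma|\le\sigma_0$,
$$G_{f_\theta}(\sigma,\xi)=-\big(M\sigma,\;Q(\theta\alpha(\|\xi\|/D))\,\xi\big). \tag{11}$$
For $|\sigma|\ge\sigma_0$, the first component of $G_{f_\theta}$ has the sign of $-\sigma$ and modulus at least $M|\sigma|/2$.

The proof is in Appendix B. In particular, $0$ is the only zero of each $G_{f_\theta}$. We put $\kappa_0=3M$ and define $r$ by $\alpha(r/D)=1/2$.

### E. The Minimal Number of Robots

**Theorem 3.**

- **(a)** In every dimension, (i) and (ii) imply that the $p_i$ span $\mathbb R^n$.
- **(b)** Let $n\ge3$ and $N=n+1$, and let $p_1,\dots,p_n$ be a basis. Every controller satisfying (ii)–(iv) violates (i) on some smooth field with $L/\mu\le\kappa_0$.

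For nondegenerate controllers, almost every initial state fails, and (iii) and (iv) are not needed.

**Theorem 4.** Let $n\ge3$ and $N=n+1$, let $p_1,\dots,p_n$ be a basis, and let $U$ be $C^1$. Suppose that (ii) holds with $\rho$ depending only on $L/\mu$. Suppose also that, for one field in $\mathcal F$, there is exactly one rest state and its Jacobian is nonsingular. Then there is a smooth field with $L/\mu\le\kappa_0$ for which the initial states of convergent solutions have Lebesgue measure zero.

These theorems are proved in Appendices C–E. Theorems 1–3, with the remark on $n=1$ after Theorem 1, give our main result.

**Theorem 5.** The least number of robots for which Problem 1 is solvable in $\mathbb R^n$ is
$$N_{\min}(n)=\begin{cases}n+1,&n=1,2,\\ n+2,&n\ge3.\end{cases}$$
In every dimension it is attained by a memoryless controller.

*Remark 2.* It matters that $L$ is unknown. If $L$ is known, $n+1$ robots can use the dead zone $u=[\|G_f\|-2bL]_+G_f/\|G_f\|$. Then $\nabla f^Tu\ge bL\|u\|$ by (8), and they stop as in Theorem 2.

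## IV. Examples

The following two closed loops can be analysed exactly. In both, the robots start in formation, so (3), (4) and the law of [1] reduce to $\dot x=k_0G_f(x)$.

### A. An Obtuse Triangle

The last expression in (7) is symmetric in the robots, so we may number them so that $a_1^Ta_2>0$. For positive numbers $w_{ij}$, $i\ne j$, define the affine functions
$$l_i(x)=\sum_{j\ne i}w_{ij}\,a_j^T(x-p_i).$$
They satisfy $l_i(p_i)=0$ and $l_i(p_j)=w_{ij}$. For small $\eta>0$, the minimum in
$$\min_i\big\{l_i(x)+\eta(p_i^Tx-\tfrac12\|p_i\|^2)\big\}$$
is attained near $p_j$ only by $i=j$. Convolve this concave Lipschitz function with an even mollifier of small support, and subtract $\frac\eta2\|x\|^2$. The result is a smooth $f\in\mathcal F$ that equals $l_i(x)-\frac\eta2\|x-p_i\|^2$ near each $p_i$. Since $\sum_ia_i=0$, for small $x$ we have
$$G_f(x)=Jx,\qquad J=\sum_{i\ne j}w_{ij}\,a_ia_j^T.$$

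Take $w_{12}=1$, $w_{20}=w_{01}=\tau$, and the other three weights equal to $\nu$. Then
$$\begin{aligned}\operatorname{tr}J&=(1+\nu)\,a_1^Ta_2-(\tau+\nu)\|a_0\|^2,\\ \det J\big|_{\nu=0}&=(\tau^2+2\tau)\det[a_1\;a_2]^2.\end{aligned}$$
For small $\nu>0$, there is thus a $\tau>0$ with $\operatorname{tr}J=0$ and $\det J>0$. The origin is a linear centre, so all other solutions near it are periodic and nonconstant. This completes the proof of Theorem 1.

### B. An Arbitrary Tetrahedron

Let $n=3$, and take the field $f_\pi$ of Lemma 2. Every solution enters the slab $|\sigma|\le\sigma_0$. There,
$$\dot\sigma=-k_0M\sigma,\qquad \frac{d}{dt}\|\xi\|=-k_0\|\xi\|\cos\big(\pi\alpha(\|\xi\|/D)\big).$$
Unless $\xi=0$ on entry, the lead robot approaches the circle $\sigma=0$, $\|\xi\|=r$. This circle is a limit cycle of period $2\pi/k_0$.

## V. Conclusion

We have determined the number of robots needed to stop in a prescribed formation near the maximizer of a strongly concave field with unknown curvature bounds, under the requirements of Problem 1. The smallest team that can estimate a gradient is sufficient on the line and in the plane. From dimension three on, exactly one more robot is needed.

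The lower bound does not cover time-varying or discontinuous feedback, controllers whose internal state must be initialized, or formations whose final orientation or size is free. Finding the minimal team in the last case, and extending the planar criterion beyond concave fields, are natural next questions.

## Appendix

### A. Proof of Lemma 1

The limit set $\omega$ of $x(t)$ is compact and connected. Since $e\to0$, it is invariant under the flow of $F$. By Liouville's formula, every bounded invariant measurable set has zero area. Hence $\omega$ has zero area and $\mathbb R^2\setminus\omega$ has no bounded component.

We use Borsuk's theorem [19, Ch. VI]: on a compact planar set with connected complement, every continuous map to the unit circle has a continuous logarithm. If the map is continuous near the set, Tietze's theorem shows that it has such a logarithm on a neighbourhood.

*Step 1: $F=0$ on $\omega$.* Suppose that $p\in\omega$ and $F(p)\ne0$. Take a flow box around $p$, with coordinates $(s,s')$ centred at $p$ in which $F=\partial/\partial s$. Within the box, $\omega$ is a union of flow lines and has zero area. We can therefore choose the two sides parallel to the flow to be disjoint from $\omega$.

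Let $\gamma(s)$ be smooth and nondecreasing, equal to $0$ near the entry side and to $1$ near the exit side, with $\gamma'(0)>0$. The map equal to $e^{2\pi\mathrm i\gamma(s)}$ in the box and to $1$ outside is $C^1$ near $\omega$. So it equals $e^{2\pi\mathrm i\varphi}$ near $\omega$, with $\varphi$ continuous and bounded.

For large $t$, we have $\dot s\ge1/2$ in the box. Thus $\frac d{dt}\varphi(x(t))$ equals $\gamma'(s)\dot s\ge0$ in the box and vanishes outside. The solution has bounded speed and returns arbitrarily close to $p$ at arbitrarily large times. Each such return increases $\varphi$ by a fixed amount, which contradicts its boundedness.

*Step 2: $\omega$ is a point.* Suppose not. Since $\operatorname{tr}DF<0$, the zeros of $F$ lie locally on a $C^1$ curve. Being connected, $\omega$ contains an arc of such a curve. Let $p$ be an interior point of this arc.

The matrix $DF(p)$ annihilates the tangent of the arc, so $DF(p)=\operatorname{diag}(0,-a)$ with $a>0$ in suitable linear coordinates. Near $p$, the curve $F_2=0$ coincides with the arc. Hence $F_1$ vanishes on that curve, and $|F_1|\le C|F_2|$. While $x(t)$ is in a small disk around $p$, it follows that
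$$\frac d{dt}|F_2(x(t))|\le-\frac a2|F_2(x(t))|+C\|e(t)\|$$
almost everywhere. The length of the path from a time $t_0$ until it leaves the disk is therefore at most
$$C|F_2(x(t_0))|+C\int_{t_0}^\infty\|e\|\,dt.$$
Choose $t_0$ large with $x(t_0)$ close to $p$. Then the path never leaves the disk and has finite length. It converges, which is a contradiction. ∎

### B. Proof of Lemma 2

Let $A=\operatorname{diag}(M,I_{n-1})$ and $f_0(x)=a^Tx-\frac12x^TAx$, where $a$ is determined by $a^Tp_i=\frac12p_i^TAp_i$. Then $f_0(p_i)=0$ and $f_0(x+p_i)-f_0(x)=-p_i^TAx$, so $G_{f_0}=-Ax$.

Let $\psi$ be smooth, equal to $1$ on $[-\sigma_0,\sigma_0]$ and to $0$ outside $[-2\sigma_0,2\sigma_0]$. Set $f_\theta=f_0+h_\theta$, where
$$\begin{aligned}W_\theta(\xi)&=\xi-Q(\theta\alpha(\|\xi\|/D))\,\xi,\\ h_\theta(\sigma,\xi)&=\sum_{i=1}^n\psi(\sigma-\beta_i)\,q_i^TW_\theta(\xi-q_i).\end{aligned}$$
The function $h_\theta$ has compact support. For $|\sigma|\le\sigma_0$, the separation of the $\beta_i$ gives
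$$h_\theta(x+p_j)=q_j^TW_\theta(\xi),\qquad 0\le j\le n.$$
Hence $G_{h_\theta}(x)=(0,W_\theta(\xi))$ there, which proves (11). Property (b) holds because $W_\theta(0)=0$, and $W_{2\pi}(\xi)=0$ for $\|\xi\|\le D$.

By scaling, $W_\theta$ and its first and second derivatives are bounded by $CD$, $C$ and $C/D$, respectively. So there is a constant $C_1>0$, independent of $D$, $M$ and $\theta$, such that for all $v=(v_1,v')$
$$|v^T\nabla^2h_\theta\,v|\le C_1\big(Dv_1^2+\|v'\|^2/D\big),\qquad\|G_{h_\theta}\|\le C_1D.$$
Take $D=2C_1$ and $M=\max\{1,\,2C_1D,\,2C_1D/\sigma_0\}$. The first bound is then at most $\frac12v^TAv$, which gives (a). The second is at most $M\sigma_0/2$, which gives the rest of (c). ∎

### C. Two Lemmas on Homotopy Classes

We use the Pontryagin–Thom class of a map, also called its generalized degree [20], [21]. Let $\Omega\subset\mathbb R^j$ be open, and let $F:\Omega\to\mathbb R^l$ be continuous with compact zero set. Choose a bounded open neighbourhood $\Omega'$ of the zeros with closure in $\Omega$, and a number $0<\eta<\min_{\partial\Omega'}\|F\|$. Map $\Omega'$ by $F$ into $\mathbb R^l/\{\|v\|\ge\eta\}\cong S^l$, and map the rest of $S^j=\mathbb R^j\cup\{\infty\}$ to the base point. This defines a class $[F]\in\pi_j(S^l)$. We need three standard facts.

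- **(T1)** The class depends only on $F$ near its zeros, and it vanishes if there are none. It is unchanged by homotopies whose zero set is compact in $\Omega\times[0,1]$. For $j=l$ it is the Brouwer degree.
- **(T2)** The class of $F\times\mathrm{id}_{\mathbb R}$ is the suspension of $[F]$. Linear changes of coordinates do not affect whether a class vanishes.
- **(T3)** If the preimages of two regular values of a map $S^3\to S^2$ have linking number $\pm1$, then all iterated suspensions of its class are nonzero [21, §8], [22, §4.L].

For $s\in[0,1]$, let $\tilde f_s=(1-s)f_0+sf_{2\pi}$ and $G(x,s)=G_{\tilde f_s}(x)$. Write $\xi=(w,\xi')\in\mathbb C\times\mathbb R^{n-3}$.

**Lemma 3.** The zero set of $G$ consists of $\{0\}\times[0,1]$ and the circle
$$\Gamma=\{\sigma=0,\ |w|=r,\ \xi'=0,\ s=\tfrac12\}.$$
The class of $G$ near $\Gamma$ and all its suspensions are nonzero.

*Proof.* By Lemma 2(c), all zeros lie in the slab $|\sigma|<\sigma_0$, where
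$$G=-\Big(M\sigma,\ \big(1-s+se^{2\pi\mathrm i\alpha(\|\xi\|/D)}\big)w,\ \xi'\Big).$$
This gives the zero set. Scaling $\xi'$ to zero inside the argument of $\alpha$ does not change the zeros. By (T1) and (T2), it remains to consider the map from $\mathbb R^3$ to $\mathbb C$ given by
$$\begin{aligned}H(w,s)&=e^{\mathrm i\arg w}\,\phi(|w|,s),\\ \phi(t,s)&=t\big(1-s+se^{2\pi\mathrm i\alpha(t/D)}\big).\end{aligned}$$
At $(t,s)=(r,\frac12)$ we have $\partial_s\phi=-2r$, while $\partial_t\phi$ is nonzero and purely imaginary. So $\phi$ is a complex coordinate on the cross-section of a solid torus of revolution around $\Gamma$.

In this torus, $H^{-1}(0)$ is the core $\phi=0$. For small $\eta>0$, $H^{-1}(\eta)$ is the curve $\phi=\eta e^{-\mathrm i\arg w}$. It winds once around the core, so the linking number is $\pm1$ and (T3) applies. ∎

The next lemma shows that convergent dynamics cannot produce a nonzero class.

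**Lemma 4.** Let $X_s$, $s\in[0,1]$, be vector fields on $\mathbb R^d$ that are locally Lipschitz in $(\chi,s)$. Assume that:

- all their solutions exist for $t\ge0$ and converge, and all their equilibria lie in one bounded set;
- $X_0$ and $X_1$ have the same set $E$ of equilibria, and $E$ is Lyapunov stable for $X_0$;
- $X_s=X_0$ for all $s$ on an open set $\mathcal N\supset E$.

Then $X_0$ has degree $(-1)^d$, and the map $(\chi,s)\mapsto X_s(\chi)$ has class zero on $(\mathbb R^d\setminus E)\times(0,1)$.

*Proof.* The zeros in question are those in $(\mathbb R^d\setminus\mathcal N)\times[0,1]$. They form a compact set that misses $s=0,1$, so the class is defined.

Let $\Phi^s_t$ be the flow of $X_s$. The union $O$ of the forward $\Phi^0$-orbits from a small open neighbourhood of $E$ is open and forward invariant. By stability, we may assume that $\bar O$ is a compact subset of $\mathcal N$. Then $\Phi_t^s=\Phi_t^0$ on $\bar O$ for all $s$ and all $t\ge0$. For $s=0,1$, every solution enters $O$ and stays there. Hence, for every compact $S$,
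$$\Phi^0_t(S)\cup\Phi^1_t(S)\subset O\quad\text{for all large }t. \tag{12}$$

Let $B_0$ be an open ball containing all equilibria, and let $S$ be compact. Every solution starting in $S$ lies in $B_0$ at some time $t\ge1$. By continuity and compactness, this time can be chosen below a bound $\tau(S)$ that is uniform in $s$. Apply this repeatedly with $S=\bar B_0$. It follows that, after time $\tau(S)$, all solutions from $S$ remain in the compact set
$$K=\{\Phi^s_t(\chi):\ \chi\in\bar B_0,\ 0\le s\le1,\ 0\le t\le\tau(\bar B_0)\}.$$
By (12), the forward $\Phi^0$-orbit of $K$ is bounded. Let $B$ be an open ball about $0$ that contains this orbit and $\bar O$. Choose $T\ge\tau(\bar B)$ such that (12) holds for $S=\bar B$ and $t=T$.

The homotopy
$$\int_0^1X_s(\Phi^s_{\lambda t}(\chi))\,d\lambda=\frac{\Phi^s_t(\chi)-\chi}{t},\qquad0\le t\le T,$$
starts at $X_s$. Its zeros are exactly the equilibria, since a convergent periodic solution is constant. We may therefore replace $X_s$ by $\Phi^s_T-\mathrm{id}$. Since $\Phi^0_T(\bar B)\subset B$, the maps $\lambda\Phi_T^0-\mathrm{id}$, $0\le\lambda\le1$, have no zeros on $\partial B$. Thus $\deg X_0=(-1)^d$.

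The zeros that define the class lie in $\Omega=(B\setminus\bar O)\times(0,1)$. On $\bar\Omega$, where $\chi\notin O$, consider the second homotopy
$$\Phi^0_t(\Phi^s_T(\chi))-\chi,\qquad0\le t\le T.$$
Its first term always lies in $B$, so there are no zeros with $\chi\in\partial B$. If $\chi\in\partial O$ or $s\in\{0,1\}$, the first term lies in $O$, so again there are no zeros. Thus (T1) applies. At $t=T$, the first term lies in $\Phi^0_T(K)\subset O$ for all $(\chi,s)$, so there are no zeros at all. The class vanishes. ∎

### D. Proof of Theorem 3

*(a)* By (i) and (ii), the field $f(p)=-\frac12\|p\|^2$ has a rest state $(x,0,z)$. Suppose that a unit vector $v$ is orthogonal to all the $p_i$. Adding $t\,v^T(p-x)$ to the field preserves the readings, and hence the rest state. It moves the maximizer to $tv$, which contradicts (ii) for large $t$.

*(b)* Suppose that (ii)–(iv) hold, and that (i) holds for all smooth fields with $L/\mu\le\kappa_0$. Choose $\varepsilon\in(0,r)$ so small that $f_{2\pi}=f_0$ within distance $2\varepsilon$ of each $p_i$, and that the vectors $p_i+\delta_i$, $i\ge1$, form a basis whenever $\|\delta\|<\varepsilon$. Put $\mathcal D=\{(\delta,z):\|\delta\|<\varepsilon\}$.

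*Step 1: the zeros of the controller.* Parametrize the readings by $y_i=\ell+p_i^Tg$, with $(\ell,g)\in\mathbb R\times\mathbb R^n$, and write
$$V_{x,\ell}(\delta,z,g)=U(x,\delta,z,y).$$
This maps the $d$-dimensional set $\mathcal D\times\mathbb R^n$ to $\mathbb R^d$.

Suppose that $V_{x,\ell}(\delta,z,g)=0$. The robots are affinely independent, so for every $\mu>0$ some field $\mathrm{const}-\frac\mu2\|p-x^*\|^2$ produces these readings. The state is a rest state for that field, so $\delta=0$. Defining $c$ by $p_i^Tc=\frac12\|p_i\|^2$, we then find
$$g=\mu(x^*-x-c). \tag{13}$$
Take $\mu=1$ and put $c_0=\rho(1,1)+\|c\|$. By (ii) and (iii), every zero of $V_{x,\ell}$ satisfies
$$\delta=0,\qquad\|g\|\le c_0,\qquad\|z\|\le\zeta\big(\|x\|+C(1+|\ell|)\big). \tag{14}$$
Let $V=V_{0,0}$. Choose $c_1>c_0$ so that the zeros of $V$ lie in the interior of
$$\mathcal B=\{\|\delta\|\le\varepsilon/2,\ \|z\|\le c_1,\ \|g\|\le c_1\}.$$

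*Step 2: a family of fields.* Let $\Omega_1$ be a small bounded open neighbourhood of $\Gamma$ with closure in $\{\|x\|>\varepsilon\}\times(0,1)$. By Lemma 2(a), $\|G(x,s)\|\to\infty$ as $\|x\|\to\infty$, uniformly in $s$. By Lemma 3, there is therefore a $\Lambda>0$ such that
$$\Lambda\|G(x,s)\|>c_1\quad\text{unless }\|x\|<\varepsilon\text{ or }(x,s)\in\Omega_1. \tag{15}$$
Let $X_s$ be the closed-loop vector field for $\Lambda\tilde f_s$. These fields have $L/\mu\le\kappa_0$, so all solutions converge. We have $X_s=X_0$ on $\mathcal N=\{\|x\|<\varepsilon,\ \|\delta\|<\varepsilon\}$.

By (ii), (14) and (15), the rest states are uniformly bounded, and each either lies in $\mathcal N$ or has $(x,s)\in\Omega_1$. In particular, $X_0$ and $X_1$ have the same rest set $E\subset\mathcal N$. This set is stable for $X_0$ by (iv). Lemma 4 and (T1) now give
$$\deg X_0=\pm1,\qquad[X]=0\ \text{ on }\Omega_1\times\mathcal D. \tag{16}$$

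*Step 3: separating the controller from the field.* Let
$$g_s(x,\delta)=\Lambda R^{-1}[\tilde f_s(x+p_i+\delta_i)-\tilde f_s(x)]_{i=1}^n,$$
and consider the homotopy
$$V_{\lambda x,\ \lambda\Lambda\tilde f_s(x)}\big(\delta,z,g_s(x,\lambda\delta)\big),\qquad0\le\lambda\le1. \tag{17}$$
It equals $X_s$ at $\lambda=1$, and $V(\delta,z,\Lambda G(x,s))$ at $\lambda=0$. By (14), all its zeros satisfy $\delta=0$, and hence $\Lambda\|G(x,s)\|\le c_0$. Their $x$-components, and then their $z$-components, are uniformly bounded.

First use (17) on $\mathbb R^n\times\mathcal D$ with $s=0$. Since $G(\cdot,0)$ is a linear isomorphism, (16) gives $\deg V=\pm1$.

Next use (17) on $\Omega_1\times\mathcal D$, where its zero set is compact by (15). It follows from (16) that $V(\delta,z,\Lambda G(x,s))$ has class zero there.

*Step 4: removing the controller.* The complement of the interior of $\mathcal B$ in $\mathcal D\times\mathbb R^n$ deformation retracts onto the sphere $\partial\mathcal B$. By Hopf's theorem, maps from this sphere to $\mathbb R^d\setminus\{0\}$ are homotopic when their degrees agree [21, §7]. Since $\deg V=\pm1$, the map $V$ is homotopic on this complement, without zeros, to a linear isomorphism. Tietze's theorem extends the homotopy over $\mathcal B$, keeping its two end maps.

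Compose this homotopy with $(\delta,z,\Lambda G(x,s))$. All zeros satisfy $\|\delta\|\le\varepsilon/2$, $\|z\|\le c_1$ and $\Lambda\|G\|\le c_1$. By (15), they stay in a compact subset of $\Omega_1\times\mathcal D$. Hence the map
$$(x,s,\delta,z)\mapsto(\delta,z,\Lambda G(x,s))$$
has class zero on $\Omega_1\times\mathcal D$. By (T2) and Lemma 3, this class is nonzero. This contradiction proves the theorem. ∎

### E. Proof of Theorem 4

Keep the notation of Step 1 above, and put $\tilde U(x,\ell,\delta,z,g)=V_{x,\ell}(\delta,z,g)$. Since $\rho(\mu,\mu)$ is now independent of $\mu$, letting $\mu\to0$ in (13) shows that
$$\tilde U=0,\ \|\delta\|<\varepsilon\quad\Longrightarrow\quad\delta=0,\ g=0. \tag{18}$$

Let $\hat\chi=(\hat x,0,\hat z)$ be the unique rest state of the given field $\hat f$. By (18), its readings have a common value $\hat\ell$. Consider the fields $f_\theta(\cdot-\hat x)+\hat\ell$. At $x=\hat x$, $\delta=0$, they give the same readings as $\hat f$. By (ii), (18) and Lemma 2, their rest states must have $x=\hat x$ and $\delta=0$. So $\hat\chi$ is the only rest state of each of them. Let $J_\theta$ be the closed-loop Jacobian at $\hat\chi$. By Lemma 2(b), $J_{2\pi}=J_0$.

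Since the Jacobian for $\hat f$ is nonsingular, at the point $(\hat x,\hat\ell,0,\hat z,0)$ the derivative $D\tilde U$ is onto and $\partial_z\tilde U$ is injective. By the implicit function theorem, $\ker D\tilde U$ is the tangent space of the zero set of $\tilde U$. By (18), the differentials $dg$ and $d\delta$ vanish on it. There is therefore a linear map $S_1$ with $S_1D\tilde U=(dg,d\delta)$.

Let $S_2$ be a left inverse of $\partial_z\tilde U$, and stack $S_1,S_2$ into a $d\times d$ matrix $S$. The chain rule and (11) give
$$SJ_\theta=\begin{bmatrix}-\operatorname{diag}(M,Q(\theta))&*&0\\0&I&0\\ *&*&I\end{bmatrix}.$$
This matrix is invertible whatever the starred blocks are, so $S$ and $J_\theta$ are invertible. Scaling the starred blocks to zero deforms $SJ_\theta$, up to a constant factor, to one full rotation of a coordinate plane. That loop generates $\pi_1(SO(d))=\mathbb Z/2$. Hence the loop $J_\theta$ is not contractible in $GL_d(\mathbb R)$.

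If no $J_\theta$ had a positive real eigenvalue, then $(1-\lambda)J_\theta-\lambda I$ would contract this loop within $GL_d(\mathbb R)$. So some $J_\theta$ has a positive eigenvalue. Fix the corresponding field.

By the centre-stable manifold theorem for the time-one map [23, Thm. III.7], all states whose forward orbits stay close to $\hat\chi$ lie on a $C^1$ disk of positive codimension. Every convergent solution tends to $\hat\chi$, so it lies on this disk at some integer time. The flow maps are $C^1$ diffeomorphisms between open sets. The initial states of convergent solutions are therefore contained in a countable union of null sets. ∎
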